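# A Short Proof of the Error Bounds for Local Bases Assembled From Neural Network Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Meade and Zeldin bounded the Sobolev error of networks built from the shifts $\varphi(\beta x-k\Delta)$ of one bell-shaped function whose Fourier transform is continuous and nonzero at the origin. One bound assumes a Strang-Fix-type condition. Two more assume algebraic or exponential decay of the transform, with $\Delta$ bounded. This paper derives all three from a single inequality, proved from the orthogonality of the least-squares residual and the Cauchy-Schwarz inequality. No approximant is constructed and no formula for the projection is needed.

Two printed statements require correction, and counterexamples are given for both. For the $H^\nu$ error in $d$ dimensions, the algebraic decay exponent must exceed $\nu+d/2$. For targets in $H^\alpha$, the original choice of parameters yields the rate $N^{-\alpha/d}(\ln N)^\alpha$. On a bounded domain, and under exponential decay, another choice attains the $L^2$ rate $N^{-\alpha/d}$ with at most $N$ bases.

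## Nomenclature

| Symbol | Meaning |
|---|---|
| $C, C_0, C_1, C_2$ | constants independent of the parameters being varied |
| $f,\ f_a$ | target function and its least-squares network approximation |
| $\hat f$ | Fourier transform of $f$ |
| $H^s$ | Sobolev space on $\mathbf R^d$ |
| $N$ | number of bases |
| $V^{\beta,\Delta}(\varphi)$ | $L^2$-closed span of the bases |
| $w(\xi)$ | weight $(1+\lvert\xi\rvert^2)^{\nu/2}$ |
| $\alpha,\ \nu$ | smoothness of the target and order of the error norm |
| $\beta,\ \Delta$ | shape and spacing parameters |
| $\varepsilon$ | error $\lVert f-f_a\rVert_{H^\nu}$ |
| $\varphi$ | bell-shaped function |

## 1. Introduction

The training of a feed-forward network becomes a linear problem once its hidden parameters are prescribed. One way to prescribe them is to combine the transfer functions into a bell-shaped function [1] and to place copies of it on a lattice. The network response is then

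$$\sum_{k\in\mathbf Z^d} b_k\,\varphi(\beta x-k\Delta), \tag{1}$$

and only the output weights $b_k$ remain to be found.

Meade and Zeldin [2] estimated the accuracy of Eq. (1). Their Proposition 1 treats a fixed spacing $\Delta$. Their Proposition 2, the main result, lets $\beta$ and $\Delta$ vary together and needs no Strang-Fix condition. It is the source of their convergence rate in terms of the number of bases.

Estimates of this kind are usually obtained in one of two ways. The first is to compute the best approximation, as was done by de Boor, DeVore and Ron [3] in $L^2$ and by Holtz and Ron [4] in Sobolev spaces. Reference [2] takes this route. It characterizes the approximating space by periodic multipliers, solves for the optimal multiplier, and derives a distance formula. It then specializes the formula to a band-limited target and estimates the resulting quotient of lattice sums once for each proposition.

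The second way is to construct a good approximation, as in de Boor and Ron [5] and Jetter and Zhou [6]. A particularly short version, for the Gaussian in the uniform norm, was given by Hangelbroek and Ron [7]. A recent Sobolev version for compactly supported bases is due to Kotov and Krivoshein [8]. Here one must choose coefficients, justify the convergence of the series, evaluate it by a Fourier transform or Poisson summation, and bound the aliasing terms.

The objective of this paper is to prove both propositions of [2] without finding any approximation. The argument examines only the residual, for which the normal equations lead directly to an aliasing bound. Thus the multiplier characterization and distance formula of the first route are removed, as are the coefficients and series of the second. What is given up is a formula for the weights, which the propositions do not assert.

The ingredients are classical. The description of orthogonality to all shifts by a vanishing periodization appears in [3]. Estimating an error through orthogonality is familiar from the Aubin-Nitsche argument [9] and from bounds for functions with many zeros [10]. The aliasing bound used below is the dual counterpart of those in [5-8]. The contribution is their arrangement into one short proof that covers every case.

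Sections 2 and 3 fix the notation. Section 4 states the basic inequality and the two propositions. Section 5 treats the dependence on the number of bases, Section 6 gives examples, and Section 7 summarizes the findings. Complete proofs are collected in the Appendix, and they use no result of [1-10].

## 2. Networks and Bell-Shaped Functions

For $d=1$, a sigmoidal transfer function $S$ yields the bell-shaped function

$$\varphi(x)=S(x+\theta)-S(x-\theta),\qquad \theta>0. \tag{2}$$

Multi-dimensional constructions are described in [2]. The manner of assembly plays no part in the analysis. It is assumed throughout only that

$$\varphi\in L^2(\mathbf R^d),\qquad \hat\varphi \text{ is continuous},\qquad \hat\varphi(0)\ne0, \tag{3}$$

where $\hat f(\xi)=\int f(x)e^{-i\langle x,\xi\rangle}dx$.

Let $\Delta_0>0$ be arbitrary but fixed, and let $0<\Delta\le\Delta_0$ and $\beta>0$. By Eq. (3), there are constants $\delta$ and $\eta$ such that

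$$0<\delta\le\min(1,\pi/\Delta_0),\qquad |\hat\varphi(t)|\ge\eta>0\quad\text{for } |t|<\delta. \tag{4}$$

## 3. Least Squares in Shift-Invariant Subspaces

The Sobolev norms are defined by $\|f\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$. The space $V^{\beta,\Delta}(\varphi)$ is the $L^2$-closure of the finite sums in Eq. (1).

Let $0\le\nu\le\alpha$, $f\in H^\alpha$, and $\varphi\in H^\nu$. The last condition follows from the hypotheses of each proposition below. Let $f_a$ be the orthogonal projection of $f$, in $H^\nu$, onto the $H^\nu$-closure of the same finite sums. Then $f_a\in V^{\beta,\Delta}(\varphi)$, so any bound on $\varepsilon=\|f-f_a\|_{H^\nu}$ also bounds the best approximation error from that space.

The residual $u=f-f_a$ satisfies

$$\langle u,\varphi(\beta\,\cdot-k\Delta)\rangle_{H^\nu}=0\quad(k\in\mathbf Z^d),\qquad \varepsilon^2=\langle u,f\rangle_{H^\nu}. \tag{5}$$

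Nothing else about $f_a$ is used. In particular, the shifts need not form a Riesz basis.

## 4. Approximation Properties of the Bases

Suppose that for some $\gamma\in[0,\alpha]$ and some numbers $c_l\ge0$,

$$\left|\hat\varphi\!\left(t+\frac{2\pi l}{\Delta}\right)\right|\le c_l|t|^\gamma\quad(l\in\mathbf Z^d,\ l\ne0),\qquad M^2=\sum_{l\ne0}|l|^{2\nu}c_l^2<\infty, \tag{6}$$

whenever $|t|<\delta$. Here $|t|^0=1$. Then, with $K=\Delta_0+3\pi$,

$$\varepsilon\le(\delta\beta)^{\nu-\alpha}\|f\|_{H^\alpha}+\frac{M}{\eta}\left(\frac{K\beta}{\Delta}\right)^{\nu}\beta^{-\gamma}\|f\|_{H^\gamma}. \tag{7}$$

The proof of Eq. (7) opens the Appendix, and its idea is as follows. By Eq. (5), the squared error is the pairing of $u$ with $f$. At high frequencies $f$ is small because it is smooth. At low frequencies $u$ is small because it is orthogonal to every basis.

The two methods of error control in [2] correspond to $\gamma>0$ and $\gamma=0$.

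### 4.1 First Method: Fixed Spacing

**Proposition 1.** Assume Eq. (3) and fix $\Delta$. Suppose that Eq. (6) holds for all $t\in[-\pi/\Delta,\pi/\Delta]^d$, with $\gamma>0$ and $\nu\ge0$. Then for every $f\in H^\alpha$ with $\alpha\ge\max(\nu,\gamma)$, and every $\beta>0$,

$$\|f-f_a\|_{H^\nu}\le C_1\beta^{-(\alpha-\nu)}\|f\|_{H^\alpha}+C_2\beta^{-(\gamma-\nu)}\|f\|_{H^\gamma}. \tag{8}$$

The constants do not depend on $f$ or $\beta$.

If Eq. (6) is known only near $t=0$, some element of $V^{\beta,\Delta}(\varphi)$ still satisfies Eq. (8). This is also shown in the Appendix.

### 4.2 Second Method: Varying Shape and Spacing

**Proposition 2.** Assume Eq. (3), and let $0\le\nu\le\alpha$, $f\in H^\alpha$, $\beta>0$, and $0<\Delta\le\Delta_0$. If

$$|\hat\varphi(\xi)|\le C|\xi|^{-r},\qquad r>\nu+\frac d2, \tag{9}$$

then

$$\|f-f_a\|_{H^\nu}\le C_1\beta^{-(\alpha-\nu)}\|f\|_{H^\alpha}+C_2\,\beta^\nu\Delta^{r-\nu}\|f\|_{L^2}. \tag{10}$$

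If

$$|\hat\varphi(\xi)|\le Ce^{-\rho|\xi|},\qquad\rho>0, \tag{11}$$

then, with $a=e^{-2\pi\rho}$,

$$\|f-f_a\|_{H^\nu}\le C_1\beta^{-(\alpha-\nu)}\|f\|_{H^\alpha}+C_2\left(\frac\beta\Delta\right)^\nu a^{1/\Delta}\|f\|_{L^2}. \tag{12}$$

The constants do not depend on $f$, $\beta$ or $\Delta$.

In [2], Eq. (9) is printed with $r>\nu+1/2$ and $\nu>0$. For $d=1$ this is the condition on $r$ given above. For $d\ge2$, Eq. (10) is false for every $r$ in the additional range $\nu+1/2<r\le\nu+d/2$, as a counterexample in the Appendix shows. Hence no exponent for which the original statement holds has been lost.

## 5. Convergence With the Number of Bases

Assume Eq. (11), and let $\nu=0$ and $\alpha>0$. With the choice $\beta=C_0a^{-1/(\alpha\Delta)}$ made in [2], Eq. (12) becomes

$$\|f-f_a\|_{L^2}\le Ca^{1/\Delta}\|f\|_{H^\alpha}, \tag{13}$$

which is Eq. (41) of that paper.

There $N$ counts the centers in a fixed domain, and is taken to be a constant multiple of $(\beta/\Delta)^d$. As $\Delta\to0$, $\ln N$ is comparable to $1/\Delta$. Also, $a^{1/\Delta}$ is a constant multiple of $\beta^{-\alpha}$, and hence of $N^{-\alpha/d}\Delta^{-\alpha}$. Therefore, for small $\Delta$,

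$$\|f-f_a\|_{L^2}\le CN^{-\alpha/d}(\ln N)^\alpha\|f\|_{H^\alpha}. \tag{14}$$

Equation (43) of [2] has $\ln N$ to the first power. This follows from Eq. (14) when $\alpha\le1$. The Appendix shows that the power $\alpha$ cannot be lowered in general for these parameters.

Nevertheless, on a bounded domain the printed rate can be attained for every $\alpha$, even without the logarithm, by selecting the parameters differently.

**Proposition 3.** Assume Eq. (3) and Eq. (11). Let $D\subset\mathbf R^d$ be bounded, open and nonempty, and let $\alpha>0$. For each $N\ge1$ there are $\beta,\Delta>0$ and at most $N$ bases $\varphi(\beta x-k\Delta)$ whose span $V_N$ satisfies

$$\min_{g\in V_N}\|f-g\|_{L^2(D)}\le CN^{-\alpha/d}\|f\|_{H^\alpha}\qquad\text{for all } f\in H^\alpha. \tag{15}$$

The constant depends only on $\alpha$, $d$ and $D$.

The proof takes $\beta$ small so that the bases imitate polynomials. This is the idea by which Mhaskar [11] obtained the same rate for smooth transfer functions, and it is related to the flat limit of radial basis functions [12]. The resulting bases are wide rather than local, and no numerical stability is claimed. Optimal rates for ridge networks with more practical parameters are given in [13, 14].

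## 6. Examples

The hat function $\varphi(x)=\max(1-|x|,0)$ has the transform $4\sin^2(t/2)/t^2$. For $\Delta=1$ and $\nu<3/2$, Eq. (6) holds on $[-\pi,\pi]$ with $\gamma=2$ and $c_l=(\pi l)^{-2}$. Proposition 1 gives an error of order $\beta^{\nu-2}$ for $f\in H^2$.

For $S=\tanh$, Eq. (2) is the convolution of $\operatorname{sech}^2$ with the indicator of $[-\theta,\theta]$. Hence

$$\hat\varphi(t)=\frac{2\pi\sin(\theta t)}{\sinh(\pi t/2)},\qquad\hat\varphi(0)=4\theta. \tag{16}$$

If $2\theta/\Delta$ is an integer, Proposition 1 applies with $\gamma=1$ and $c_l=2\pi\theta/\sinh(\pi^2|l|/(2\Delta))$. Proposition 2 applies without this restriction, with $\rho=\pi/2$ and $a=e^{-\pi^2}$.

## 7. Conclusions

Both methods of controlling the network error are governed by Eq. (7), which follows from the normal equations alone. In the first method, zeros of $\hat\varphi$ supply the factor $\beta^{-\gamma}$. In the second, decay of $\hat\varphi$ makes $M$ small. The condition $r>\nu+d/2$ is the condition for the sum defining $M$ to converge in the algebraic case.

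## References

1. Cardaliaguet, P., and Euvrard, G., "Approximation of a Function and Its Derivative with a Neural Network," *Neural Networks*, Vol. 5, 1992, pp. 207-220.

2. Meade, A.J., Jr., and Zeldin, B.A., "Approximation Properties of Local Bases Assembled From Neural Network Transfer Functions," *Mathematical and Computer Modelling*, Vol. 28, 1998.

3. de Boor, C., DeVore, R.A., and Ron, A., "Approximation from Shift-Invariant Subspaces of $L_2(\mathbf R^d)$," *Transactions of the American Mathematical Society*, Vol. 341, 1994, pp. 787-806.

4. Holtz, O., and Ron, A., "Approximation Orders of Shift-Invariant Subspaces of $W_2^s(\mathbf R^d)$," *Journal of Approximation Theory*, Vol. 132, 2005, pp. 97-148.

5. de Boor, C., and Ron, A., "Fourier Analysis of the Approximation Power of Principal Shift-Invariant Spaces," *Constructive Approximation*, Vol. 8, 1992, pp. 427-462.

6. Jetter, K., and Zhou, D.-X., "Order of Linear Approximation from Shift-Invariant Spaces," *Constructive Approximation*, Vol. 11, 1995, pp. 423-438.

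7. Hangelbroek, T., and Ron, A., "Nonlinear Approximation Using Gaussian Kernels," *Journal of Functional Analysis*, Vol. 259, 2010, pp. 203-219.

8. Kotov, D., and Krivoshein, A., "Approximation by Quasi-Projection Operators and Dual Wavelet Frames in Sobolev Spaces," arXiv:2607.09239, 2026.

9. Ciarlet, P.G., "The Finite Element Method for Elliptic Problems," North-Holland, Amsterdam, 1978.

10. Narcowich, F.J., Ward, J.D., and Wendland, H., "Sobolev Bounds on Functions with Scattered Zeros, with Applications to Radial Basis Function Surface Fitting," *Mathematics of Computation*, Vol. 74, 2005, pp. 743-763.

11. Mhaskar, H.N., "Neural Networks for Optimal Approximation of Smooth and Analytic Functions," *Neural Computation*, Vol. 8, 1996, pp. 164-177.

12. Driscoll, T.A., and Fornberg, B., "Interpolation in the Limit of Increasingly Flat Radial Basis Functions," *Computers and Mathematics with Applications*, Vol. 43, 2002, pp. 413-422.

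13. Li, J., Mao, T., and Xu, J., "Sharp Sobolev Approximation on General Domains by Linearized Shallow Networks with Analytic Activations," arXiv:2608.18520, 2026.

14. Bi, R., and Deng, W., "Fully Deterministic Shallow Neural Networks with Localized Activations: Construction and Optimal Sobolev Approximation," arXiv:2610.09338, 2026.

## Appendix A

The first three proofs establish the two propositions of [2]. The remaining items concern the supplementary statements.

**Proof of Eq. (7).** If $\beta<1$, the first term of Eq. (7) is at least $\|f\|_{H^\nu}\ge\varepsilon$. So let $\beta\ge1$, and put

$$U=w\hat u,\qquad G(\xi)=U(\xi)\,w(\xi)\,\overline{\hat\varphi(\xi/\beta)},\qquad p=2\pi\beta/\Delta.$$

Then $\int|U|^2=\varepsilon^2$, and $G$ is integrable as a product of two $L^2$ functions.

The first part of Eq. (5) reads $\int G(\xi)e^{2\pi i\langle k,\xi\rangle/p}d\xi=0$ for all $k$. Thus every Fourier coefficient of the periodization of $G$ vanishes, and

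$$\sum_{l\in\mathbf Z^d}G(\xi+pl)=0\quad\text{for almost every }\xi. \tag{17}$$

For $|\xi|<\delta\beta$ and $l\ne0$, one has $w(\xi+pl)\le(1+\delta\beta+p|l|)^\nu\le(K\beta|l|/\Delta)^\nu$. Isolate the term $l=0$ of Eq. (17), bound it below by Eq. (4), and bound the others above by Eq. (6). For almost every such $\xi$ this gives

$$w(\xi)|U(\xi)|\le L|\xi|^\gamma\sum_{l\ne0}|l|^\nu c_l\,|U(\xi+pl)|,\qquad L=\frac1\eta\left(\frac{K\beta}{\Delta}\right)^\nu\beta^{-\gamma}. \tag{18}$$

The second part of Eq. (5) gives $\varepsilon^2\le\int w|U||\hat f|$. Therefore

$$\begin{aligned}\varepsilon^2&\le\int_{|\xi|\ge\delta\beta}|U|\,w|\hat f|\,d\xi+L\sum_{l\ne0}\int_{|\xi|<\delta\beta}|U(\xi+pl)|\;|l|^\nu c_l|\xi|^\gamma|\hat f(\xi)|\,d\xi\\&\le\varepsilon\,(\delta\beta)^{\nu-\alpha}\|f\|_{H^\alpha}+\varepsilon\,LM\|f\|_{H^\gamma}.\end{aligned} \tag{19}$$

The last line is the Cauchy-Schwarz inequality, applied in the second term to $l$ and $\xi$ together. Since $\delta\beta\le p/2$, the translated balls are disjoint, so the integrals of $|U|^2$ over them total at most $\varepsilon^2$. If $\varepsilon>0$, division by $\varepsilon$ yields Eq. (7). If $\varepsilon=0$, there is nothing to prove. □

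**Proof of Proposition 1.** By Eq. (6), the integral of $w^2|\hat\varphi|^2$ over the cell $2\pi l/\Delta+[-\pi/\Delta,\pi/\Delta]^d$ is at most $C|l|^{2\nu}c_l^2$ for $l\ne0$. Hence $\varphi\in H^\nu$, and Eq. (8) is Eq. (7) with $\Delta_0=\Delta$. □

**Proof of Proposition 2.** Either decay condition, together with the continuity of $\hat\varphi$, gives $\varphi\in H^\nu$. For $|t|<\delta$ and $l\ne0$,

$$|t+2\pi l/\Delta|\ge2\pi|l|/\Delta-\delta\ge\pi|l|/\Delta.$$

Thus Eq. (6) holds with $\gamma=0$ and, in the two cases respectively,

$$c_l=C\left(\frac{\Delta}{\pi|l|}\right)^{r},\qquad c_l=Ce^{\rho\delta}a^{|l|/\Delta}\le Ce^{\rho\delta}\,a^{1/\Delta}\,a^{(|l|-1)/\Delta_0}. \tag{20}$$

In the first case $M\le C'\Delta^r$, because $2(r-\nu)>d$. In the second, $M\le C'a^{1/\Delta}$. The constant $C'$ is independent of $\Delta$ in both. Substitution into Eq. (7) gives Eq. (10) and Eq. (12). □

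**Proof of the remark after Proposition 1.** Suppose that Eq. (6) holds only in a small ball about the origin. Choose a smooth $2\pi/\Delta$-periodic function $\chi$, with $|\chi|\le1$ and $\chi(0)=1$, that vanishes outside the lattice translates of this ball. Define $\varphi_0$ by $\hat\varphi_0=\chi\hat\varphi$. Proposition 1 applies to $\varphi_0$.

The Fourier coefficients of $\chi$ are absolutely summable, so $\varphi_0$ is an $L^2$-convergent combination of the functions $\varphi(\cdot-k\Delta)$. Hence $V^{\beta,\Delta}(\varphi_0)\subset V^{\beta,\Delta}(\varphi)$. □

**Counterexample for $\nu+1/2<r\le\nu+d/2$.** Let $d\ge2$, $\nu>0$, and

$$\hat\varphi(\xi)=(1+|\xi|^2)^{-(\nu+d/2)/2}.$$

Then Eq. (3) holds, and $|\hat\varphi(\xi)|\le|\xi|^{-r}$ throughout the stated range of $r$.

Let $g\in V^{\beta,\Delta}(\varphi)$. By passing to a subsequence of the approximating sums, the quotient $\lambda(\xi)=\hat g(\xi)/\hat\varphi(\xi/\beta)$ is seen to be an almost everywhere limit of $p$-periodic trigonometric polynomials. It is therefore periodic, and

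$$\|g\|_{H^\nu}^2=\int_{[0,p)^d}|\lambda(\xi)|^2\sum_l w(\xi+pl)^2\left|\hat\varphi\!\left(\frac{\xi+pl}{\beta}\right)\right|^2d\xi. \tag{21}$$

The terms of the sum are comparable to $|l|^{-d}$ for large $l$, so the sum diverges. Thus $g\in H^\nu$ only if $g=0$.

Every approximation of a nonzero $f\in H^\alpha$ from this space consequently has error at least $\|f\|_{H^\nu}$. However, the right side of Eq. (10) tends to zero when $\Delta=e^{-\beta}$ and $\beta\to\infty$. □

**Sharpness of Eq. (14).** Let $\varphi$ satisfy Eq. (3), with $\hat\varphi$ supported in the unit ball. Then Eq. (11) holds, and every element of $V^{\beta,\Delta}(\varphi)$ has its transform supported in $|\xi|\le\beta$.

If $\beta\ge1$ and $\hat f$ is supported in $\beta<|\xi|<2\beta$, then $f_a=0$ and $\varepsilon\ge(3\beta)^{-\alpha}\|f\|_{H^\alpha}$. For the parameters of Eq. (13), the norm of the error operator from $H^\alpha$ to $L^2$ is therefore at least a constant multiple of $N^{-\alpha/d}(\ln N)^\alpha$.

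When $\alpha>1$, the uniform boundedness principle then supplies a single $f\in H^\alpha$ whose error is not $O(N^{-\alpha/d}\ln N)$. □

**Proof of Proposition 3.** Let $n=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$. Let $\Pi$ be the space of polynomials of total degree less than $n$, so that $\dim\Pi\le N$.

First, $f$ is approximated from $\Pi$, again through the residual. Let $P$ be the $L^2(D)$-projection of $f$ onto $\Pi$. Put $v=f-P$ on $D$ and $v=0$ elsewhere, and let $R=\sup_{x\in D}|x|$. Since $v$ is orthogonal to $\Pi$, only the Taylor remainder of $e^{-i\langle x,\xi\rangle}$ contributes to $\hat v$. Using $n!\ge(n/e)^n$,

$$|\hat v(\xi)|\le|D|^{1/2}\|v\|_{L^2}\frac{(R|\xi|)^n}{n!}\le|D|^{1/2}2^{-n}\|v\|_{L^2}\quad\text{for }|\xi|\le\Omega=\frac{n}{2eR}. \tag{22}$$

Split the integral in $\|v\|_{L^2}^2=(2\pi)^{-d}\int\hat v\,\overline{\hat f}$ at $|\xi|=\Omega$. The Cauchy-Schwarz inequality gives

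$$\|v\|_{L^2}\le C\left(2^{-n}\Omega^{d/2}+\Omega^{-\alpha}\right)\|f\|_{H^\alpha}\le C'n^{-\alpha}\|f\|_{H^\alpha}. \tag{23}$$

Next, $\Pi$ is approximated by the network. By Eq. (11), $\varphi$ is smooth. Consider the Taylor polynomials of degree less than $n$, at $x=0$, of the functions $\varphi(x-y)$ with $y\in\mathbf Q^d$. These span $\Pi$. Otherwise, some nonzero polynomial $Q$ would satisfy $(Q(\partial)\varphi)(-y)=0$ for all rational $y$, and hence for all $y$. This would give $Q(i\xi)\hat\varphi(\xi)\equiv0$, contrary to Eq. (4).

Select $\dim\Pi$ rational points $y_j$ whose Taylor polynomials form a basis. Let $1/\Delta$ be a common denominator of their coordinates, so that $y_j\in\Delta\mathbf Z^d$. Let $V_N$ be the span of the functions $\varphi(\beta x-y_j)$.

For each monomial $x^m\in\Pi$, of total degree $|m|$, some combination $g_m$ of the functions $\varphi(\cdot-y_j)$ satisfies $g_m(x)=x^m+O(|x|^n)$ near the origin. Hence the element $\beta^{-|m|}g_m(\beta x)$ of $V_N$ tends to $x^m$ uniformly on $D$ as $\beta\to0$.

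Since $\Pi$ is finite-dimensional, $\beta$ can be fixed so that every $P\in\Pi$ lies within $n^{-\alpha}\|P\|_{L^2(D)}$ of $V_N$ in $L^2(D)$. The projection $P$ of $f$ satisfies $\|P\|_{L^2(D)}\le\|f\|_{L^2}$. Together with Eq. (23), this proves Eq. (15). □
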